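\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cone}{\mathrm{cone}}
\newcommand{\Top}{\mathit{Top}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Unsafe}{\mathit{Unsafe}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Glue}{\mathrm{Glue}}
\newcommand{\Sup}{\mathrm{Sup}}
\newcommand{\Dem}{\mathrm{Dem}}
\newcommand{\Goal}{\mathrm{Goal}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\HAck}{\mathbf{F}_{\omega^\omega}}

\begin{document}
\title{Rule formats for which finite countermodels decide safety of parameterized tree systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A rule of a parameterized tree system reads the states of a few neighbouring processes and changes some of them. We ask for which read/write formats of rules every safe instance has a finite countermodel in Lisitsa's first-order translation. We answer this for binary trees and regular sets of initial configurations. For each finite format, the finite countermodel method is complete exactly when the verification problem is decidable, and this holds exactly when the flow graph of the format satisfies an effective condition. The condition for regular unsafe sets is strictly stronger than the condition for upward closed ones. Each decidable case is either in EXPTIME or $\HAck$-complete. The decidable cases include all formats in which only the root of a pattern is changed, although there the reachable set need not be regular and monotonic abstraction can fail.
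\end{abstract}

\section{Completeness of the Finite Countermodel Method}

The finite countermodel (FCM) method describes reachability by first-order axioms and searches for a finite model in which no unsafe state is reachable. Lisitsa \cite{Lis11} applied it to the parameterized tree systems of Abdulla et al.\ \cite{PTS}, where finite-state processes occupy the nodes of an arbitrarily large tree and local rules rewrite their states. His completeness theorems are relative: a countermodel exists if some other method succeeds. As safety is undecidable for these systems, the search must run forever on some safe instances.

Can one see from the form of the rules that this will not happen? Each rule reads a fixed pattern of nodes and writes a fixed part of that pattern. We call a finite set of such read/write patterns a \emph{format}. For binary trees and regular initial sets, Theorem~\ref{th:main} determines all formats for which the FCM method is complete. They are exactly the formats for which the verification problem is decidable, so in this sense no algorithm handles more formats than a generic model finder. The theorem also classifies the complexity of these cases.

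The starting point is that a process which reads a neighbour without changing it may miss some of the neighbour's states. One-way reading therefore behaves as a lossy channel, even though the system has no faults. When information flows one way on a large scale, Higman's lemma shows that the behaviours of all initial subtrees form a regular language, and this language gives a countermodel. Otherwise a counter machine can be run forwards and backwards so that every loss is detected.

The boundary is not the presence of feedback. We give a format whose flow graph, apart from loops, is a disjoint union of directed lines. For this format safety is undecidable, while coverability is decidable.

\subsection{Preliminaries}

We write $u\sqsubseteq w$ if $u$ is a scattered subword of $w$. Over a finite alphabet, every language that is upward or downward closed for $\sqsubseteq$ is regular \cite{Higman,Haines}. A sequence $w_0,w_1,\ldots$ is \emph{bad} if $w_i\not\sqsubseteq w_j$ whenever $i<j$.

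A monadic second-order (MSO) property of finite trees can be translated into a tree automaton in primitive recursive time \cite{TW}. The MSO theory of the infinite binary tree is decidable \cite{Rabin}.

$\HAck$ is the hyper-Ackermannian complexity class of \cite{Schmitz}, with multiply recursive reductions. Its hard problems are not decidable in multiply recursive time. Control-state reachability for systems with one lossy FIFO channel is complete for it \cite{CS,Schmitz}.

\section{Parameterized Tree Systems and Their Formats}

\subsection{Systems}

A \emph{node} is a word over $\{0,1\}$, and its \emph{depth} is its length. Put $\cone(x)=x\{0,1\}^*$. A \emph{tree} over a finite set $Q$ is a map into $Q$ from a finite, nonempty, prefix-closed set of nodes in which every node has zero or two children. Tree automata are bottom-up and nondeterministic, with transitions $\to^a p$ at leaves and $(p_0,p_1)\to^a p$ at inner nodes.

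\begin{definition}(format)
A \emph{pattern} is a pair $(S,W)$ of finite sets of nodes with $\emptyset\neq W\subseteq S$. A \emph{format} $\mathcal F$ is a finite set of patterns. A \emph{rule} with pattern $(S,W)$ is a pair $(\ell,\ell')$ of maps $S\to Q$ that agree outside $W$. It applies to a tree $t$ at the \emph{anchor} $v$ if $t(vs)=\ell(s)$ for all $s\in S$, and it replaces these labels by $\ell'(s)$. A \emph{system of format} $\mathcal F$ is a finite set $Q$ with a finite set of rules, each with a pattern in $\mathcal F$. A \emph{step} applies one rule at one anchor.
\end{definition}

These are the systems of \cite{Lis11}. A rule there is a labelled tree, in which a node with a single child stands for both choices of side. Conversely, a rule whose set $S$ is not a tree abbreviates all rules obtained by adding the missing ancestors and siblings with arbitrary unchanged labels.

We write $\tau\preceq t$ if there is an injective label-preserving map $f$ from the nodes of $\tau$ to those of $t$ with $f(sb)\in\cone(f(s)b)$ for every node $sb$ of $\tau$, $b\in\{0,1\}$. In the following problems the format is fixed.

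\begin{problem}(safety)
Given a system of format $\mathcal F$ and automata for sets of trees $\Init$ and $\Unsafe$, is the instance \emph{safe}, that is, does no run lead from $\Init$ to $\Unsafe$?
\end{problem}

\begin{problem}(coverability)
The same question, where $\Unsafe$ is the $\preceq$-upward closure of a given finite set of \emph{generators}.
\end{problem}

\subsection{Countermodels}

We recall the translation of tree rewriting from \cite{Lis11}. A leaf $a$ is coded by the term $f_a(e,e)$, and a tree $a(t_0,t_1)$ by $f_a$ applied to the codes of $t_0$ and $t_1$. The theory $\Phi$ says that a binary predicate $R$ is reflexive, transitive and compatible with all $f_a$. It contains $R(\rho,\rho')$ for each rule, where $\rho,\rho'$ are the two sides of the rule, with shared variables below the pattern. It also has a unary predicate for each state of the automata for $\Init$ and $\Unsafe$, a Horn clause for each transition, and clauses deriving the predicates $\Init$ and $\Unsafe$ from the final states.

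A \emph{finite countermodel} is a finite model of
\[
\Phi\ \wedge\ \neg\exists x\,\exists y\,(\Init(x)\wedge R(x,y)\wedge\Unsafe(y)).
\]
Its existence implies safety \cite{Lis11}. FCM is \emph{complete} for a problem if every safe instance has a finite countermodel. The problem is then decidable: search in parallel for a countermodel and for an unsafe run.

The next lemma is the usual link with regular invariants.

\begin{lemma}\label{lem:model}
If a regular set $J$ contains $\Init$, is disjoint from $\Unsafe$ and is closed under steps, then there is a finite countermodel.
\end{lemma}

\begin{proof}
The codes of trees in $J$ form a regular set of terms closed under the rewrite rules $\rho\to\rho'$. Take a complete deterministic automaton for it in which all states are reachable. Its states and transitions give the domain and the functions. Let $R(x,y)$ hold if every ground context accepted with $x$ in its hole is accepted with $y$ in its hole. This is a compatible preorder, and it satisfies the rule axioms because every element is the value of a ground term. Interpret each unary predicate as the set of values of the codes of the corresponding trees. Then $\Phi$ holds. Elements of $\Init$ are final states, elements of $\Unsafe$ are not, and $R$ preserves being final. \qed
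\end{proof}

\begin{note}
Closure under steps matters. Theorem~1 of \cite{Lis11}, on transducers, omits this hypothesis, but without it the complement of $\Unsafe$ would qualify in every safe instance. We do not use that theorem.
\end{note}

\subsection{Flow graphs}

Let $r\ge1$ bound the depth of the nodes in the patterns of $\mathcal F$, and let $\Top$ be the set of nodes of depth at most $r$. An \emph{occurrence} is a pattern $(S,W)\in\mathcal F$ together with an anchor $v$. It \emph{reads} $vS$ and \emph{writes} $vW$.

The \emph{flow graph} $G$ has vertex set $\{0,1\}^*$. Each occurrence contributes an arc from every node it reads to every node it writes. This graph has bounded degree. The ends of an arc are at distance at most $2r$ in the tree, and their depths differ by at most $r$. Paths in $G$ are directed.

\begin{definition}(tours)
Let $M>r$. A \emph{tour of depth} $M$ consists of nodes $y_1,\ldots,y_k$ of depth $M$, with $k\ge1$, called \emph{stops}, and $k+1$ paths in $G$, called \emph{legs}. The legs lead from $\Top$ to $\cone(y_1)$, from $\cone(y_i)$ to $\cone(y_{i+1})$ for $i<k$, and from $\cone(y_k)$ to $\Top$. A leg need not start where the previous one ended. A \emph{round trip} is a tour with $k=1$. The format is
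\begin{itemize}
\item \emph{return-free} if for some $M>r$ there is no round trip of depth $M$;
\item \emph{tour-free} if for some $M>r$ there is no tour of depth $M$;
\item \emph{local} if only finitely many nodes have a path to or from $\Top$.
\end{itemize}
\end{definition}

Local formats are tour-free, and tour-free formats are return-free.

\begin{theorem}(classification)\label{th:main}
Let $\mathcal F$ be a format.
\begin{enumerate}
\item FCM is complete for safety iff safety is decidable iff $\mathcal F$ is tour-free.
\item FCM is complete for coverability iff coverability is decidable iff $\mathcal F$ is return-free.
\item Whenever one of the two problems is decidable, it is in EXPTIME if $\mathcal F$ is local, and $\HAck$-complete otherwise.
\item It is decidable whether a given format is local, tour-free or return-free.
\end{enumerate}
\end{theorem}

Part~4 follows from Rabin's theorem. Paths in $G$ and finiteness are MSO-definable in the infinite binary tree. Allow the stops of a tour to have different depths, which changes nothing since a stop can be replaced by an ancestor. Then $\mathcal F$ has tours of all depths iff for every finite set $X\supseteq\Top$ there is a tour with all stops outside $X$. This is an MSO sentence, and the same holds for round trips. The other parts are proved in Sections~\ref{sec:pos}--\ref{sec:cost}.

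\section{From One-Way Flow to FCM}\label{sec:pos}

\subsection{Traces}

We consider a subtree by itself and let its surroundings act on its top. An \emph{event} is a pair $\eta=(\ell,\ell')$ of maps $D\to Q$, where $D\subseteq\Top$ may be empty. It acts at the root of a tree in the same way as a rule. The set $E$ of events is finite and contains the rules. An \emph{open run} is a sequence of steps and events, and its \emph{trace} is the word over $E$ listing its events.

Fix automata $\mathcal A_I$ and $\mathcal A_U$ for $\Init$ and $\Unsafe$. Let $H_{p,q}$ be the set of traces of open runs from a tree accepted by $\mathcal A_I$ in state $p$ to a tree accepted by $\mathcal A_U$ in state $q$.

\begin{proposition}(regular traces suffice)\label{prop:traces}
If an instance is safe and all $H_{p,q}$ are regular, then it has a finite countermodel.
\end{proposition}

\begin{proof}
Let $\Tr(t)$ be the set of words $wq$ such that an open run with trace $w$ leads from $t$ to a tree accepted by $\mathcal A_U$ in state $q$. Put $H_p=\bigcup_q H_{p,q}\,q$. This is the union of $\Tr(t)$ over the trees accepted by $\mathcal A_I$ in state $p$.

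An event $\eta$ acting on $a(t_0,t_1)$ induces events $\eta^0,\eta^1$ on $t_0,t_1$ and a partial action $a\to^\eta a'$ on the root label. Extend this notation to words. Define $\Glue_a(L_0,L_1)$ as the set of $wq$ for which there are $u\in E^*$ and a transition $(q_0,q_1)\to^{a'}q$ of $\mathcal A_U$ such that
\begin{itemize}
\item $w$ is obtained from $u$ by erasing some letters that are rules;
\item $a\to^u a'$, $u^0q_0\in L_0$ and $u^1q_1\in L_1$.
\end{itemize}
Then $\Tr(a(t_0,t_1))=\Glue_a(\Tr(t_0),\Tr(t_1))$, and $\Glue_a$ distributes over unions in each argument. Suppose $a\to^\eta a'$, and let $L_b'=(\eta^b)^{-1}L_b$ be the left quotients. Prefixing $u$ with $\eta$ gives
\begin{align}
\Glue_{a'}(L_0',L_1')&\subseteq\eta^{-1}\Glue_a(L_0,L_1),\label{eq:event}\\
\Glue_{a'}(L_0',L_1')&\subseteq\Glue_a(L_0,L_1)\quad\text{if $\eta$ is a rule.}\label{eq:rule}
\end{align}

Build a tree automaton whose states are the finitely many quotients $u^{-1}H_p$, $u\in E^*$. It has $\to^aL$ if $\Tr(a)\subseteq L$, and $(L_0,L_1)\to^aL$ if $\Glue_a(L_0,L_1)\subseteq L$. Write $t\vdash L$ if it accepts $t$ in state $L$. The following hold by induction on $t$.
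\begin{enumerate}
\item If $t\vdash L$, then $\Tr(t)\subseteq L$.
\item If $\mathcal A_I$ accepts $t$ in state $p$, then $t\vdash H_p$. Indeed, distributivity gives $\Glue_a(H_{p_0},H_{p_1})\subseteq H_p$ for each transition $(p_0,p_1)\to^ap$.
\item If $t\vdash L$ and an event $\eta$ turns $t$ into $t'$, then $t'\vdash\eta^{-1}L$. This uses (\ref{eq:event}).
\item If $t\vdash L$ and a step turns $t$ into $t'$, then $t'\vdash L$. For a step anchored at the root, use item~3 for the two subtrees and (\ref{eq:rule}). For other steps use the induction hypothesis.
\end{enumerate}
At leaves all four follow from the definition of $\Tr$.

Let $J$ consist of the trees $t$ with $t\vdash H_p$ for some final $p$. It is regular, contains $\Init$ and is closed under steps. If it contained an unsafe tree, item~1 would put the empty word in $H_{p,q}$ for some final $p,q$, contradicting safety. Apply Lemma~\ref{lem:model}. \qed
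\end{proof}

\subsection{One-way selections}

A \emph{selection} is a pair $\sigma=(M,\mu)$, where $M>r$ and $\mu$ is a set of occurrences anchored at depth less than $M$. A \emph{$\sigma$-run} is an open run in which every step anchored at depth less than $M$ uses an occurrence in $\mu$.

Let $G_\sigma$ have the arcs contributed by $\mu$, all arcs between nodes of $\Top$, and all arcs within each $\cone(y)$ with $|y|=M$. Call $\sigma$ \emph{one-way} if the strongly connected component of $\Top$ in $G_\sigma$ contains no node of depth at least $M$.

If $\sigma$ is not one-way, there is a tour of depth $M$ whose legs use only arcs of $\mu$. To see this, take a path in $G_\sigma$ from $\Top$ through such a node back to $\Top$, with no intermediate visit to $\Top$, and cut it at its visits to the cones of depth $M$.

\begin{proposition}(regularity)\label{prop:regular}
Let $\sigma$ be one-way. The traces of $\sigma$-runs from trees accepted by $\mathcal A_I$ in state $p$ to trees accepted by $\mathcal A_U$ in state $q$ form a regular language.
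\end{proposition}

\begin{proof}
Let $C$ be the component of $\Top$ in $G_\sigma$, let $A$ be the set of nodes not reachable from $\Top$, and let $B$ be the remaining nodes. Each cone of depth $M$ lies in $A$ or in $B$. No arc enters $A$, and no arc leaves $B$.

The nodes written by an occurrence in $\mu$ are joined by arcs in both directions, so they lie in one of the three classes. An occurrence anchored at depth at least $M$ lies within one cone. Hence every move of a $\sigma$-run is of one of three kinds:
\begin{itemize}
\item an \emph{$A$-move}, which reads and writes only in $A$;
\item a \emph{$C$-move}, which writes in $C$ and reads in $A\cup C$ (all events are of this kind);
\item a \emph{$B$-move}, which writes only in $B$.
\end{itemize}
Whatever a move reads outside its own class has depth less than $M+r$. A \emph{view} of a set $X$ is a partial map into $Q$ from the nodes of $X$ of depth less than $M+r$. A labelling \emph{shows} a view if it extends it.

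Consider a $\sigma$-run from $t$ to $t'$, with runs of $\mathcal A_I$ on $t$ and of $\mathcal A_U$ on $t'$ ending in $p$ and $q$. Its \emph{frame} $\kappa$ records $\sigma$, the nodes of $t$ of depth at most $M$, the states of both automata at these nodes, and the labels of $t$ and $t'$ at depth less than $M$. There are finitely many frames for $\sigma$. We use the same word for any such data that respect the transitions at depth less than $M$ and have $p,q$ at the root.

An \emph{$A$-filling} of $\kappa$ assigns, to each of its nodes of depth $M$ in $A$, two trees with the same domain that are accepted in the two recorded states. With $\kappa$, it determines an initial and a final labelling of the part of a tree that lies in $A$. Define $B$-fillings likewise. Any $A$-filling and any $B$-filling together give a pair of trees accepted in $p$ and $q$.

Define two languages over the finite alphabets of views.
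\begin{itemize}
\item The \emph{supply} $\Sup_\kappa$ contains a word $\alpha_0\cdots\alpha_n$ of views of $A$ if, for some $A$-filling, a sequence of $A$-moves leads from the initial to the final labelling and shows these views in order. One labelling may show several consecutive views.
\item The \emph{demand} $\Dem_\kappa$ contains a word $\beta_0\cdots\beta_n$ of views of $A\cup C$ if, for some $B$-filling, a sequence of $B$-moves leads from the initial to the final labelling, and the $j$th move finds what it reads outside $B$ in $\beta_{i_j}$, where $i_1\le i_2\le\cdots$.
\end{itemize}
The supply is downward closed and the demand is upward closed. So both are regular.

We claim that $w$ is the trace of a $\sigma$-run with frame $\kappa$ iff there are views $\alpha_0,\ldots,\alpha_n$ of $A$ and labellings $\gamma_0,\ldots,\gamma_n$ of the nodes of $\kappa$ in $C$ such that:
\begin{enumerate}
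\item[(a)] $\gamma_0$ and $\gamma_n$ are the initial and final labellings recorded in $\kappa$;
\item[(b)] each passage from $\gamma_i$ to $\gamma_{i+1}$ is either idle or a $C$-move enabled by $\alpha_i\cup\gamma_i$, and the events among these moves spell $w$;
\item[(c)] $\alpha_0\cdots\alpha_n\in\Sup_\kappa$ and $(\alpha_0\cup\gamma_0)\cdots(\alpha_n\cup\gamma_n)\in\Dem_\kappa$.
\end{enumerate}
Given a run, record at each moment the largest view of $A$ and the labelling of $C$. Conversely, combine the two fillings provided by (c). Execute the $A$-moves, pausing when $\alpha_i$ is shown. During that pause execute the $B$-moves with index $i$, and then the $i$th passage in $C$. Every move is enabled, because it does not affect the classes that precede its own in the order $A,C,B$. This proves the claim.

Conditions (a)--(c) describe the image of a regular language under a finite transducer. Take the union over all frames. \qed
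\end{proof}

\subsection{Completeness of FCM}

For coverability we take a particular automaton $\mathcal A_U$. It has a state accepting every tree and, for each full subtree $\tau$ of a generator, a state accepting $\{t:\tau\preceq t\}$. Its transitions come from the recursive description of $\preceq$. Each state accepts a tree on account of the labels of at most $m$ nodes, where $m\ge1$ bounds the size of the generators. The invariant obtained in Proposition~\ref{prop:traces} can be used in Lemma~\ref{lem:model} with any other automaton for $\Unsafe$.

\begin{lemma}\label{lem:shift}
Let $|u|=K>r$. Suppose that one path leads from outside $\cone(x)$ into $\cone(xu)$, and another leads from $\cone(xu)$ out of $\cone(x)$. Then there is a round trip of depth $K$.
\end{lemma}

\begin{proof}
On the first path take the last arc not contributed by an occurrence anchored in $\cone(x)$. Its head is in $\cone(x)$ and its anchor is a proper prefix of $x$, so its head is in $x\Top$. Deleting the prefix $x$ from the rest of the path gives a path from $\Top$ to $\cone(u)$. Treat the second path symmetrically. \qed
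\end{proof}

\begin{lemma}\label{lem:select}
Consider a safety instance of a tour-free format, or a coverability instance of a return-free format. There is $M_0$, at most linear in the size of the instance, with the following property. If an open run ends in a tree accepted by $\mathcal A_U$ in state $q$, then so does some $\sigma$-run with the same first tree and trace, where $\sigma=(M,\mu)$ is one-way and $M\le M_0$.
\end{lemma}

\begin{proof}
If there is no tour of depth $M$, let $\mu$ contain all occurrences anchored at depth less than $M$, and keep the run.

Now consider coverability, and suppose there is no round trip of depth $K>r$. Let $Y$ be a set of at most $m$ nodes whose final labels ensure acceptance in $q$. Let $Z$ be the set of nodes with a path in $G$, possibly empty, to $\Top\cup Y$. An occurrence that writes some node of $Z$ reads only nodes of $Z$. So deleting all steps that use other occurrences leaves an open run with the same trace and the same final labels on $Y$.

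Call the prefixes of nodes of $Y$ \emph{marked}. Fewer than $m$ marked nodes have two marked children. Choose $j\in\{1,\ldots,m\}$ such that none of them has depth in $[jK,(j+1)K)$. Put $M=(j+2)K$, and let $\mu$ contain the occurrences anchored at depth less than $M$ that write some node of $Z$. The shortened run is an $(M,\mu)$-run.

Suppose $(M,\mu)$ is not one-way. Take a tour with stops $y_1,\ldots,y_k$ and legs made of arcs of $\mu$. Let $z_i$ be the ancestor of $y_i$ at depth $(j+1)K$.

Each $z_i$ is marked. Otherwise let $i$ be least with $z_i$ unmarked. The leg arriving at $\cone(y_i)$ starts outside $\cone(z_i)$ and ends in $Z$. From its end a path leads to $\Top\cup Y$, which lies outside $\cone(z_i)$. This contradicts Lemma~\ref{lem:shift}.

Let $x$ be the ancestor of $z_1$ at depth $jK$. By the choice of $j$, every stop in $\cone(x)$ lies in $\cone(z_1)$. The first leg leads from outside $\cone(x)$ into $\cone(z_1)$. The first leg that ends outside $\cone(x)$ starts in $\cone(z_1)$. This again contradicts Lemma~\ref{lem:shift}. So $M_0=(m+2)K$ will do. \qed
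\end{proof}

\begin{theorem}(completeness)\label{th:complete}
FCM is complete for safety if $\mathcal F$ is tour-free, and for coverability if $\mathcal F$ is return-free.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:select}, each $H_{p,q}$ is a finite union of languages of the kind in Proposition~\ref{prop:regular}. Apply Proposition~\ref{prop:traces}. \qed
\end{proof}

\section{From Tours to Counter Machines}\label{sec:neg}

\subsection{Cells}

A \emph{cell} simulates a finite word transducer over an alphabet $\Gamma$. It has a control state and a \emph{display} in $\Gamma\cup\{\#,\$\}$, initially $\#$. It may have a \emph{source}, which is another cell whose display it can inspect.

To write $a$, a cell displays $a$ and then $\#$. To read $a$, it makes one move while its source displays $a$ and a later move while its source displays $\#$. A cell without a source cannot read. In an accepting state, a cell may \emph{finish} by displaying $\$$ forever, provided it has no source or its source has finished. A \emph{chain} is a sequence of cells in which the first has no source and each of the others has its predecessor as source.

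\begin{lemma}\label{lem:chain}
The last cell of a chain finishes only after all the others. All cells can finish iff their transducers have accepting computations in which the first reads the empty word and each of the others reads a subword of its predecessor's output.
\end{lemma}

\begin{proof}
The first statement holds by definition. Successive reads of a cell are separated by an observation of $\#$, so they see distinct written letters, in order. For the converse use induction on the length of the chain. The moves of the last cell affect no other cell, so they can be inserted into a run of the earlier cells at the appropriate moments. \qed
\end{proof}

Cells can be implemented in any format. Let the label of a node have room for two cells and some static data. A cell names a pattern $(S,W)$ and nodes $s\in S$ and $w\in W$. It sits at a node $vw$ for which $vS$ lies in the tree, and its source, if it has one, occupies a specified slot at $vs$. Each move of the cell is given by rules with pattern $(S,W)$ that test the labels at $s$ and $w$ and change only this cell.

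\subsection{Incompleteness of FCM}

A \emph{counter machine} is a finite graph with a start and a halt vertex, whose edges carry operations $\op{inc}_k,\op{dec}_k,\op{zero}_k$ for $k=1,2$. The label of a path from start to halt is a \emph{program}. We may assume that every program ends with $\op{zero}_1\op{zero}_2$. The machine \emph{halts} if some program can be executed from $(0,0)$, where $\op{dec}_k$ needs a positive counter and $\op{zero}_k$ is a test. Halting is undecidable.

In a \emph{weak} execution, which also starts from $(0,0)$, the operation $\op{zero}_k$ resets counter $k$, and counters may decrease at any time. Add an operation $\op{skip}$. Let $\op{inc}_k$ and $\op{dec}_k$ be inverse to each other, and let the other operations be their own inverses. For a word $\pi$, let $\pi^{-1}$ list the inverses in reverse order.

\begin{lemma}\label{lem:weak}
\begin{enumerate}
\item Deleting a factor $oo^{-1}$ preserves weak executability.
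\item If $\pi$ is a program and $\pi\pi^{-1}$ is weakly executable, then the machine halts.
\end{enumerate}
\end{lemma}

\begin{proof}
A factor $oo^{-1}$ increases neither counter, so a loss can replace it. For the second part, fix $k$ and cut $\pi$ at the letters $\op{zero}_k$. The last segment does not involve counter $k$. Each other segment starts with that counter at zero, so none of its prefixes has more $\op{dec}_k$ than $\op{inc}_k$. In $\pi^{-1}$ the inverse of the segment follows a reset, so the segment has no more $\op{inc}_k$ than $\op{dec}_k$. It is therefore balanced, and $\pi$ can be executed exactly. \qed
\end{proof}

\begin{theorem}(undecidability)\label{th:undec}
Safety is undecidable if $\mathcal F$ is not tour-free. Coverability is undecidable if $\mathcal F$ is not return-free.
\end{theorem}

\begin{proof}
Fix a counter machine. Represent counter values by words over $\{a_1,a_2\}$, counting the occurrences of each letter. For a word $\pi$ of operations, let $\theta_\pi$ be a transducer that applies $\pi$ to the represented values, with $\op{zero}_k$ as a reset. It is a composition of transducers that append one letter, delete one letter (rejecting if there is none), or delete all copies of a letter.

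Let the static data of each node give an operation for the edge to its parent. A walk in the tree then \emph{spells} a word: an edge contributes its operation when traversed downwards and the inverse when traversed upwards.

Let $\Init$ consist of the trees whose cells are all in their initial states and form a cyclic list $c_1,\ldots,c_N$, at nodes $n_1,\ldots,n_N$, with the following properties. Here $n_{N+1}=n_1$.
\begin{enumerate}
\item[(I1)] The occurrence named by each cell lies in the tree. The cell $c_1$ has no source. For $i<N$, the source of $c_{i+1}$, if any, is $c_i$.
\item[(I2)] The shortest walk from $n_i$ to $n_{i+1}$ has length at most $4r$. If it spells $\pi$, then $c_i$ has the transducer $\theta_\pi$.
\item[(I3)] For some $j$, the shortest walk from $n_1$ to $n_j$ spells a program, apart from letters $\op{skip}$.
\end{enumerate}
The list is stored by a flag on $c_1$ and by pointers of bounded length. So finitely many labels suffice, and $\Init$ is MSO-definable. Let $\Unsafe$ say that all cells have finished. We show that the instance is unsafe iff the machine halts.

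\emph{Suppose that all cells finish.} By Lemma~\ref{lem:chain}, the word spelled by the closed walk $n_1,n_2,\ldots,n_N,n_1$ is weakly executable. A cell without a source corresponds to losing both counters entirely. Split the walk at $n_j$, and cancel backtracking within each half by Lemma~\ref{lem:weak}(1). Apart from $\op{skip}$, what remains is $\pi\pi^{-1}$ for a program $\pi$. So the machine halts.

\emph{Suppose that the machine halts} by executing $o_1\cdots o_L$. Put $o_i$ on all edges from depth $2r+i-1$ to depth $2r+i$, and put $\op{skip}$ on all other edges. Let $\mathrm{val}(n)$ be the counter values after the operations on the way from the root to $n$. The word spelled by any walk from $n$ to $n'$ transforms $\mathrm{val}(n)$ into $\mathrm{val}(n')$. With $M=L+3r$, we have $\mathrm{val}(n)=(0,0)$ whenever $|n|\le2r$ or $|n|\ge M-r$.

Take a tour of depth $M$, and contract the cone of each stop to a single vertex. In the resulting graph choose a simple path from $\Top$ to the first stop and a simple path from that stop to $\Top$. Let $x_1\to n_1,\ldots,x_N\to n_N$ be arcs of $G$ representing their edges, in order. Take a tree large enough to contain occurrences contributing these arcs.

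Place $c_i$ at $n_i$, naming the occurrence of its arc. If $i>1$ and $x_i$ is outside the contracted cones, then $x_i=n_{i-1}$, and $c_{i-1}$ is made the source of $c_i$. Otherwise $c_i$ has no source. No node receives more than two cells, and (I1) holds.

An arc entering or leaving a contracted $\cone(y)$ is anchored above $y$, so its end in that cone is within distance $r$ of $y$. Hence consecutive $n_i$ are at distance at most $4r$. This also holds for $n_N$ and $n_1$, since $|n_N|\le r$ and $|n_1|\le2r$. Choose the transducers as in (I2). Condition (I3) holds with $n_j$ in the cone of the first stop.

A cell without a source sits at depth at most $2r$ or at least $M-r$, where the value is $(0,0)$. So every $c_i$ can read a word representing $\mathrm{val}(n_i)$, without any loss, and write one representing $\mathrm{val}(n_{i+1})$. By Lemma~\ref{lem:chain} all cells can finish. This proves the first statement.

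If $\mathcal F$ has round trips of all depths, the construction produces exactly two chains. Require this in $\Init$, and require their last cells to carry the marks 1 and 2, which no other cell carries. Let $\Unsafe$ say that there is a finished cell marked 1 and a finished cell marked 2. This set is generated by trees with at most three nodes. By Lemma~\ref{lem:chain} it is reached iff all cells can finish. \qed
\end{proof}

Completeness of FCM implies decidability, so Theorems~\ref{th:complete} and~\ref{th:undec} prove parts 1 and 2 of Theorem~\ref{th:main}.

\section{The Cost of Completeness}\label{sec:cost}

\begin{proposition}(local formats)
If $\mathcal F$ is local, both problems are in EXPTIME.
\end{proposition}

\begin{proof}
Choose an anchor for each arc of a path in $G$. Anchors of consecutive arcs are prefixes of a common node. So all the anchors lie in the cone of a shallowest one, $v$. Deleting the prefix $v$ gives a path that meets $\Top$. By locality, simple paths in $G$ therefore have bounded length. Hence the strongly connected components have size at most a constant $b$, and the acyclic graph of components has bounded height and degree.

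Each step writes within one component. In a shortest run between two trees, let $n(X)$ count the steps writing in $X$. During a period in which no step of another component reads $X$, the steps of $X$ never return it to an earlier labelling, since they could otherwise be omitted. Thus
\[
n(X)\le|Q|^b\Bigl(1+\sum_{X'}n(X')\Bigr),
\]
where $X'$ ranges over the immediate successors of $X$. So $n(X)$ is polynomial in $|Q|$.

It follows that, for each node, the nonempty events induced on its subtree by steps anchored above it form a word of polynomial length. A tree automaton of exponential size can guess these words and the states of $\mathcal A_I$ and $\mathcal A_U$, and check them locally as in the definition of $\Glue_a$. Test this automaton for emptiness. \qed
\end{proof}

\begin{proposition}(lower bound)\label{prop:lower}
If $\mathcal F$ is not local, both problems are $\HAck$-hard.
\end{proposition}

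\begin{proof}
Since $G$ has bounded degree, it has arbitrarily long simple paths. Given a lossy channel system, let $\Init$ describe the trees carrying a single chain, in its initial state, whose cells correspond to the transitions of a nonempty path from the initial to the target control state. The cell for sending $a$ copies its input and appends $a$. The cell for receiving $a$ removes a leading $a$ and copies the rest. The set $\Init$ is MSO-definable, and each such control path can be placed along a simple path of $G$. Let $\Unsafe$ say that the last cell, which carries a mark, has finished. By Lemma~\ref{lem:chain}, this can happen iff the target state is reachable with losses. The reduction is primitive recursive. \qed
\end{proof}

\begin{proposition}(upper bound)
In the cases of Theorem~\ref{th:complete}, the problem is in $\HAck$.
\end{proposition}

\begin{proof}
We describe the supplies and demands by Horn clauses and evaluate the clauses along bad sequences.

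\emph{The clauses.} Use the frames of all one-way selections with $M\le M_0$. A clause has the form
\[
X(w)\ \leftarrow\ \rho(w,w_1,\ldots,w_k),\ X_1(w_1),\ldots,X_k(w_k),
\]
where $\rho$ is given by a nondeterministic automaton with $k+1$ asynchronous one-way tapes.

Conditions (a)--(c) in Proposition~\ref{prop:regular} give clauses for $H_{p,q}$ with premises $\Sup_\kappa$ and $\Dem_\kappa$. In turn, $\Sup_\kappa$ has a clause with one premise $H_{p_y,q_y}(w_y)$ for each node $y\in A$ of depth $M$ in $\kappa$, where $p_y,q_y$ are the recorded states. Its automaton stores the labels of $A$ at depth less than $M$ and simulates the $A$-moves anchored there. For each such move it reads the induced event on each tape $w_y$. It treats each view shown as a move that tests labels without changing them. There is a similar clause for $\Dem_\kappa$. Finally, add $\Goal(\varepsilon)\leftarrow H_{p,q}(\varepsilon)$ for final $p,q$.

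The intended languages satisfy these clauses. They are the least solution, by induction on the height of the first tree of a run: Lemma~\ref{lem:select} keeps that tree, and the fillings start from proper subtrees of it. Eliminate the $H_{p,q}$ by substitution, which composes the automata along one tape at a time. The resulting clauses and their alphabet have size elementary in the instance.

Call $\Goal$ and the supplies \emph{low}, and the demands \emph{high}. Enlarge the relation of each clause with a low head so that its head word can be replaced by any subword. The least solution is unchanged.

\emph{The algorithm.} Maintain a list of true high facts, initially empty. Let $U$ be its upward closure, and let $D(U)$ be the set of low facts derivable from $U$ by clauses with low heads. Let $n$ be the total size of the clauses and the list. The part of $U$ belonging to any one predicate has a deterministic automaton with at most exponentially many states in $n$. So the products of automata used below have at most $g_0(n)$ states, for a fixed elementary $g_0$.

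To test whether a fact is in $D(U)$, define its \emph{rank} as the least height of a derivation. Passing to a subword does not increase the rank. Suppose $X(w)$ follows by a clause whose low premises have smaller rank. Take an accepting computation of the product of $\rho$ with the automata for the high premises, and remove all loops that read nothing on the head tape. The high premises remain in $U$, the low premises are replaced by subwords, and all premises now have length at most $(|w|+1)g_0(n)$.

Repeating this gives a derivation in which the ranks of low facts strictly decrease along each branch. Regard a fact as a word by prefixing its predicate as a new letter. The low facts along a branch then form a bad sequence, because an earlier fact cannot be a subword of one of smaller rank. Their lengths grow by at most an elementary function per step. Exhaustive search through such derivations decides membership in $D(U)$.

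To extend the list, suppose that a clause with a high head derives a fact outside $U$ from $U\cup D(U)$. Form the product as before, adding an automaton for the complement of $U$ on the head tape, and remove all loops. This gives an instance with the same properties in which every word has length at most $g_0(n)$. Search all instances of that size and append a new fact. The list is also a bad sequence with elementary growth per step. When it cannot be extended, $U\cup D(U)$ is the least solution, and we test $\Goal(\varepsilon)$.

\emph{The running time.} For strictly increasing $g$ with $g(x)>x$, put $h(x)=x\,g(x)$. A bad sequence over $d\ge2$ letters with $|w_i|<g^i(n)$ has length at most $f(dn)$, where $f=F_{h,\omega^{d-1}}$ is the fast-growing function with base $h$ \cite[Lemma~5.1 and Eq.~(37)]{SS}. Fix an elementary $g$ large enough to dominate the growth and the overheads above. Apply the bound once to the list and once to the branches in a membership test. The running time is then at most $f^c(x)$, where $c$ is a constant and $x\ge\max(c,d)$ is elementary in the instance. As
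\[
f^c(x)\le F_{h,\omega^{d-1}+1}(x)\le F_{h,\omega^\omega}(x),
\]
the problem is in $\HAck$, because a primitive recursive base $h$ does not change this class \cite[Corollary~4.3]{Schmitz}. \qed
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\begin{corollary}(size of countermodels)
For a return-free format that is not local, no multiply recursive function of the instance size bounds the size of the least countermodel of a safe coverability instance.
\end{corollary}

\begin{proof}
Exhaustive search up to such a bound would decide coverability in multiply recursive time, contrary to Proposition~\ref{prop:lower}. \qed
\end{proof}

\section{The Case Study}

\subsection{Bottom-up and top-down rules}

Suppose that in every pattern the written nodes have the least depth in $S$. This includes all formats with $W=\{\varepsilon\}$. No arc increases depth, so the format is tour-free. The same holds if in every pattern the written nodes have the greatest depth. Directions can also be mixed. In the format $\{(\{\varepsilon,0\},\{\varepsilon\}),(\{\varepsilon,1\},\{1\})\}$ a node reads its left child and is read by its right child. Each edge is crossed in one direction only, so there are no tours.

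In contrast, the Two-way Token protocol studied in \cite{Lis11} writes both ends of an edge. Its format has round trips of every depth. That protocol has a countermodel, but some safe instances of the same format have none.

Already for the single pattern $(\{\varepsilon,0\},\{\varepsilon\})$, completeness is explained neither by monotonic abstraction nor by regularity of the reachable set.

Let a node labelled $a$ with left child $c$ become $\mathit{bad}$, and start from the tree $a(b(c,b),b)$. No rule applies. Monotonic abstraction \cite{PTS}, which may pass to a $\preceq$-smaller tree before a step, passes to $a(c,b)$ and reports an error.

Next take labels $a_0,a_1,b_0,b_1$, and let a node keep its letter and copy the index of its left child. Start from left combs whose spine reads $(a_0a_1)^kb_1^{2l}$ from the bottom up, with $k,l\ge1$, and whose other leaves carry an inert label. The spine $a_0^{2k}(b_0b_1)^l$ is reachable iff $l\le k$. Indeed, copying never increases the number of index changes along the spine, and for $l\le k$ it suffices to shift all indices upwards $2k$ times. So the reachable set is not regular.

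\subsection{A format separating the two problems}

Consider the three patterns
\[
(\{1,11\},\{1\}),\qquad(\{01,10\},\{10\}),\qquad(\{0,00\},\{00\}),
\]
with $r=2$. Apart from loops, the arcs are $v11\to v1$, $v01\to v10$ and $v0\to v00$. The flow graph is thus a disjoint union of the lines
\[
\cdots\to v011\to v01\to v10\to v100\to\cdots
\]
and the two outer spines. In particular it has no cycles other than loops.

At depth 3, paths from $\Top$ enter only the cones of $000$ and $100$. Paths to $\Top$ start only in the cones of $011$ and $111$. So the format is return-free.

For every $M\ge3$, however, the nodes of depth $M$ in lexicographic order are the stops of a tour. The first leg runs down to $0^M$ and the last runs up from $1^M$. Consecutive stops have the form $v01^k$ and $v10^k$, and the line through $v01$ leads from the cone of the first to the cone of the second.

For this format, therefore, FCM is complete for coverability, which is $\HAck$-complete, while safety is undecidable.

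\section{Related Work}

The model and monotonic abstraction come from \cite{PTS}, and the translation and its relative completeness from \cite{Lis11}. Completeness of FCM for lossy channel systems was shown in \cite{Lis10}. There the losses belong to the semantics, whereas here they arise from the scheduling of reads. Undecidability of parameterized verification in general goes back to \cite{AK}.

The closest recent work is by Delpy, Muscholl and Sutre \cite{DMS}. They study rendez-vous between parents and children in trees of unbounded degree, and obtain decidability by bounding the depth or the number of communication phases. We restrict the degree and the format of the rules, and bound neither the depth nor the runs. Bounds on how often a node changes also underlie the termination results of regular tree model checking \cite{RTMC}. Our local formats yield such a bound, by a count familiar from planning with acyclic causal graphs \cite{BD}. For reliable broadcast, in which sender and receivers move together, coverability is undecidable even on acyclic networks \cite{AAR}. Queue systems with a fixed finite architecture are classified by their topology in \cite{LMP}. We know of no earlier classification of parameterized tree systems by read/write formats.

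Several tools are borrowed. The languages $H_{p,q}$ are network invariants in the sense of \cite{WL}. Abdulla and Jonsson \cite{AJ} gave sufficient conditions for finite-state network invariants to exist and related them to inductive invariants; Proposition~\ref{prop:traces} is a construction of this kind. Downward closures are used for non-atomic shared memory with anonymous contributors in \cite{LMW}, and together with a search for regular approximations in \cite{MTZ}. Detecting losses by computing forwards and then backwards is the idea behind the lower bounds in \cite{Sch10,CS}.

\section{Conclusion}

For binary trees and regular initial sets, the flow graph of a format determines whether finite countermodels always exist. Tours are the obstruction for regular unsafe sets, and round trips are the obstruction for upward closed ones. Where the obstruction is absent, model finding is a decision procedure, and where it is present, no decision procedure exists. We have not treated trees of unbounded degree, rules with global guards, or the exact complexity of local formats below EXPTIME.

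\end{document}
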